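\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rats}{\mathbb{Q}}
\newcommand{\pgcl}{\textnormal{\textsf{pGCL}}}
\newcommand{\bnl}{\textnormal{\textsf{BNL}}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\Vals}{\mathsf{Vals}}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\cpt}{\mathsf{cpt}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\Seq}{\mathit{Seq}}
\newcommand{\iv}[1]{\left[#1\right]}
\newcommand{\WP}[2]{\mathsf{wp}\llbracket #1\rrbracket\left(#2\right)}
\newcommand{\ERT}[2]{\mathsf{ert}\llbracket #1\rrbracket\left(#2\right)}
\newcommand{\ET}[2]{\mathsf{et}_k\llbracket #1\rrbracket\left(#2\right)}
\newcommand{\SKIP}{\mathtt{skip}}
\newcommand{\DIVERGE}{\mathtt{diverge}}
\newcommand{\ASSIGN}[2]{#1\mathrel{:\approx}#2}
\newcommand{\ITE}[3]{\mathtt{if}\,(#1)\,\{#2\}\,\mathtt{else}\,\{#3\}}
\newcommand{\WHILE}[2]{\mathtt{while}\,(#1)\,\{#2\}}
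\newcommand{\REPEAT}[2]{\mathtt{repeat}\,\{#1\}\,\mathtt{until}\,(#2)}
\newcommand{\eeq}{~{}={}~}

\begin{document}
\title{How long does an i.i.d.\ loop run?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A short proof of the rule of\\ Batz, Kaminski, Katoen, and Matheja}
\institute{}
\maketitle

\begin{abstract}
Batz, Kaminski, Katoen, and Matheja gave a closed form for the expected runtime
of certain loops in the discrete probabilistic language \pgcl.
It applies if the loop body terminates almost surely, and if one iteration has an
expected runtime, a probability of continuing, and an expected value collected on exit
that do not depend on the variables the body modifies.
Their proof computes all fixed point iterates of the loop in two different calculi.

We prove the same theorem, including nested loops and infinite runtimes,
without computing any iterate.
The argument consists of one identity for the loop body and one infimum over the
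modified variables.
It also yields their rule for expected outcomes and their formulas for rejection
sampling from finite Bayesian networks.
\end{abstract}

\section{Introduction}

\paragraph{Rejection sampling} repeats a random experiment until the outcome is acceptable.
If a trial takes expected time $a$ and fails with probability $p$, then the total expected
time $r$ ought to satisfy
\begin{align*}
  r \eeq a + p\cdot r~,
\end{align*}
which suggests $r = a/(1-p)$.
The main theorem of Batz, Kaminski, Katoen, and Matheja~\cite[Theorem~4]{bkkm} turns this
calculation into a proof rule for probabilistic programs.
There, $a$ and $p$ are functions of the program state, and the premises ensure that they do
not depend on any variable that the loop body modifies.
This rule underlies their analysis of sampling times of Bayesian networks.

\paragraph{Why is there anything to prove?}
The expected runtime of a loop is the \emph{least} fixed point of a functional on functions
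of the state.
Checking that the proposed formula is a fixed point gives only an upper bound.
Consider the geometric loop
\begin{align*}
  \WHILE{c=1}{\ASSIGN{x}{\langle x+1\rangle};~
  \ASSIGN{c}{\tfrac12\cdot\langle 0\rangle+\tfrac12\cdot\langle 1\rangle}}~.
\end{align*}
It meets the premises of the rule with $a=3$ and $p=\frac12$, although $x$ carries data from
one iteration to the next.
Its runtime functional has the fixed points
\begin{align*}
  1+\iv{c=1}\cdot(6+t\cdot 2^{x}) \qquad\text{for all } t\geq 0
\end{align*}
(compare~\cite[Counterexample~9]{hark}).
So a fixed point may well depend on the modified variables, and one has to exclude that such
a fixed point falls below the formula.
In~\cite{bkkm} this is done by deriving closed forms for all iterates of the functional and
passing to the limit.

\paragraph{Our approach.}
Let $R$ be the expected remaining runtime at the start of the loop body, and let $m$ be the
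\emph{infimum of $R$ over all values of the modified variables}.
One iteration costs $a$, and with probability $p$ it is followed by a remaining runtime of at
least $m$.
Hence $R\geq a+p\cdot m$.
The right--hand side does not depend on the modified variables, so $m\geq a+p\cdot m$.
This gives $R\geq m\geq a/(1-p)$, which is the missing lower bound.

\paragraph{Contributions.}
The theorems below are those of~\cite{bkkm}. What we contribute is a simpler proof:
\begin{itemize}
  \item We derive the runtime rule under its original premises (Theorem~\ref{thm:ert}) from
  two short lemmas, both proven here from the defining equations of the calculus.
  \item The rule for expected outcomes of $f$--i.i.d.\ loops (Theorem~\ref{thm:wp}) is another
  instance of the second lemma and is no longer an intermediate step.
  \item The same lemma evaluates \texttt{repeat} loops directly. This shortens the proofs of the
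  runtime formula for loops of the Bayesian Network Language and of the soundness of the
  translation from finite Bayesian networks (Theorems~\ref{thm:bnl} and~\ref{thm:sound}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:pgcl}
fixes notation.
The proof of the main theorem is in Section~\ref{sec:iid}.
Section~\ref{sec:bn} treats Bayesian networks, and Section~\ref{sec:conclusion} sums up.

\section{Related Work}\label{sec:related}

\paragraph{The original proof.}
The closest work is~\cite{bkkm}, whose extended version we follow for numbering.
We know of no other proof of the rule in its full generality.
The proof given there consists of
\begin{enumerate}
  \item a scaling lemma, by structural induction (Lemma~1, Appendix~A.2),
  \item a closed form for the $\mathsf{wp}$ iterates, by induction (Lemma~2, Appendix~A.3),
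  \item their limit, with a separate argument about output distributions for $p=1$
  (Theorem~3, Appendix~A.4),
  \item a closed form for the $\mathsf{ert}$ iterates, by another induction (Appendix~A.5), and
  \item their limit, which is then combined with the first one (Theorem~4).
\end{enumerate}
It also imports linearity of $\mathsf{wp}$~\cite{mciver} and the decomposition
$\ERT{C}{f}=\ERT{C}{0}+\WP{C}{f}$ of Olmedo et al.~\cite[Theorem~5.2]{olmedo}.
Our Lemma~\ref{lem:split} merges step~1 and these two imports into one identity with one
routine induction. Its content is thus known.
The infimum argument of Lemma~\ref{lem:main} replaces steps 2 to~5.

\paragraph{Expectation transformers.}
The $\mathsf{wp}$ calculus goes back to Kozen~\cite{kozen} and to McIver and
Morgan~\cite{mciver}, and the $\mathsf{ert}$ calculus to Kaminski et al.~\cite{kkmo}.
Avanzini, Schaper, and Moser~\cite{avanzini} treat both as one transformer with a switch for
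costs, as we do.
The proof of their Lemma~5 uses the case $g=1$ of our Lemma~\ref{lem:split}, as an inequality,
for programs with nondeterminism.

\paragraph{Lower bounds on least fixed points.}
General lower bound rules have been obtained from the optional stopping theorem by Hark et
al.~\cite{hark}, and from uniqueness of fixed points by Kura, Unno, and Tsukada~\cite{kura}.
They apply to many more loops, at the price of side conditions such as bounded differences or
a ranking supermartingale. We use neither rule.

The ideas that we do use are classical.
The equation $r=a+p\cdot r$ is first--step analysis for Markov
chains~\cite[Section~1.3]{norris}.
Inspecting the extreme value of a solution is the idea of the maximum principle for harmonic
functions~\cite{doyle}.
Moving the unknown from the loop head to the start of the body is the idea of the rolling rule
of fixed point calculus~\cite{mpc}.

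\section{Probabilistic Programs}\label{sec:pgcl}

We work in the setting of~\cite[Section~3]{bkkm}.
A \emph{state} $\sigma\in\Sigma$ assigns a rational number to each of finitely many variables,
and $\sigma[x\mapsto v]$ is $\sigma$ with $x$ set to $v$.
An \emph{expectation} is a function $f\colon\Sigma\to[0,\infty]$.
On the set $\E$ of expectations, order and arithmetic are pointwise, with
\begin{align*}
  0\cdot\infty = 0~,\qquad \tfrac00 = 0~,\qquad \tfrac a0=\infty \quad\text{for } a>0~.
\end{align*}
The indicator function of a guard $\varphi$ is written $\iv{\varphi}$.

The programs of \pgcl{} are built from the constructs in the left column of
Table~\ref{tab:et}.
In a random assignment $\ASSIGN{x}{\mu}$, each state $\sigma$ determines a probability
distribution $\mu_\sigma$ on $\Rats$. We write $\langle v\rangle$ for the point mass at $v$.
The loop $\REPEAT{C}{\psi}$ abbreviates $C;\,\WHILE{\neg\psi}{C}$.

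\begin{definition}[The Transformers~\cite{mciver,kkmo}]
For a step cost $k\in\{0,1\}$, Table~\ref{tab:et} defines
$\mathsf{et}_k\llbracket C\rrbracket\colon\E\to\E$.
The \emph{weakest preexpectation} transformer is $\mathsf{wp}=\mathsf{et}_0$, and the
\emph{expected runtime} transformer is $\mathsf{ert}=\mathsf{et}_1$.
The map whose least fixed point is taken in the last row is the \emph{characteristic
functional} of the loop for $(k,f)$.
\end{definition}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{\quad}l@{\qquad}l@{\quad}}
\hline\hline
$C$ & $\ET{C}{f}$\\
\hline\hline
$\SKIP$ & $k+f$\\
$\DIVERGE$ & $k\cdot\infty$\\
$\ASSIGN{x}{\mu}$ &
  $k+\lambda\sigma.\ \sum_{v\in\Rats}\mu_\sigma(v)\cdot f(\sigma[x\mapsto v])$\\
$\ITE{\varphi}{C_1}{C_2}$ & $k+\iv{\varphi}\cdot\ET{C_1}{f}+\iv{\neg\varphi}\cdot\ET{C_2}{f}$\\
$C_1;\,C_2$ & $\ET{C_1}{\ET{C_2}{f}}$\\
$\WHILE{\varphi}{C'}$ &
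  $\mathsf{lfp}\,X.\ \ k+\iv{\neg\varphi}\cdot f+\iv{\varphi}\cdot\ET{C'}{X}$\\
\hline
\end{tabular}
\vspace{1ex}
\caption{For $k=0$ and $k=1$, these are the rules in Tables~1 and~2 of~\cite{bkkm}.}
\label{tab:et}
\end{table}

\noindent
Thus $\WP{C}{f}$ is the expected value of $f$ on termination of $C$, and $\ERT{C}{f}$ is the
expected time for running $C$ and then waiting for $f$ time units.

We take for granted only the basic facts that come with this definition~\cite{mciver,kkmo}.
The transformers are monotone and preserve suprema of increasing sequences, so that each
characteristic functional $F$ has the least fixed point $\sup_n F^n(0)$.
Also, the probability $\WP{C}{\iv{\varphi}}$ is at most~$1$.

\section{Expected Runtimes of i.i.d.\ Loops}\label{sec:iid}

\begin{definition}[Unaffected Expectations~\cite{bkkm}]
Let $\Mod(C)$ be the set of variables that are assigned somewhere in $C$.
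An expectation $g$ \emph{depends on} $x$ if $g(\sigma[x\mapsto v])\neq g(\sigma[x\mapsto v'])$
for some $\sigma,v,v'$.
It is \emph{unaffected} by $C$ if it depends on no variable in $\Mod(C)$.
\end{definition}

\noindent
Write $\sigma\sim_C\tau$ if $\sigma$ and $\tau$ agree outside $\Mod(C)$.
By changing one variable at a time, we see that $g$ is unaffected by $C$ exactly if it is
constant on every $\sim_C$--class.
In particular, pointwise combinations of unaffected expectations are unaffected.

\begin{lemma}[Splitting]\label{lem:split}
Let $C\in\pgcl$, $k\in\{0,1\}$, and $f,g,h\in\E$. If $g$ is unaffected by $C$, then
\begin{align*}
  \ET{C}{f+g\cdot h} \eeq \ET{C}{f}+g\cdot\WP{C}{h}~.
\end{align*}
\end{lemma}

\begin{proof}
We use structural induction, for all $f$ and $h$ at once, noting that $g$ is unaffected by
every subprogram of $C$.
Both sides equal $k+f+g\cdot h$ for $\SKIP$, and $k\cdot\infty$ for $\DIVERGE$.
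For $\ASSIGN{x}{\mu}$, the sum over $v$ splits in two, and $g(\sigma[x\mapsto v])=g(\sigma)$
factors out of the second part.
For a conditional, apply the hypothesis to the branch that the state selects.
For $C_1;\,C_2$, apply it to $C_2$ and then to $C_1$.

For a loop, let $F$, $G$, $H$ be its characteristic functionals for $(k,f+g\cdot h)$, $(k,f)$,
and $(0,h)$.
The hypothesis for the body gives $F(X+g\cdot Y)=G(X)+g\cdot H(Y)$ for all $X,Y\in\E$.
Hence $F^n(0)=G^n(0)+g\cdot H^n(0)$ for all $n$.
These sequences increase, so the identity passes to their suprema.
\qed
\end{proof}

\noindent
Next, for numbers $a,m\in[0,\infty]$ and $p\in[0,1]$, the quotient $r=a/(1-p)$ satisfies
\begin{align}\label{eq:scalar}
  a+p\cdot r = r~, \qquad\text{and}\qquad a+p\cdot m\leq m ~\text{ implies }~ r\leq m~.
\end{align}
For $p<1$, the two claims are rearrangements, or trivial if $a$ respectively $m$ is infinite.
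For $p=1$, either $a=r=0$, or $a>0$ and $r=\infty$ is the only solution of $a+m\leq m$.
We now come to the heart of the proof.

\begin{lemma}[Reduction to One Equation]\label{lem:main}
Let $C\in\pgcl$, $k\in\{0,1\}$, $f\in\E$, and let $\varphi$ be a guard. Suppose that
\begin{align*}
  a \eeq \ET{C}{k+\iv{\neg\varphi}\cdot f} \qquad\text{and}\qquad p \eeq \WP{C}{\iv{\varphi}}
\end{align*}
are unaffected by $C$, and let $r=a/(1-p)$. Then
\begin{align*}
  \ET{\WHILE{\varphi}{C}}{f} &\eeq k+\iv{\neg\varphi}\cdot f+\iv{\varphi}\cdot r~,\\
  \ET{C;\,\WHILE{\varphi}{C}}{f} &\eeq r~.
\end{align*}
\end{lemma}

\begin{proof}
Put $b=k+\iv{\neg\varphi}\cdot f$, $W=\ET{\WHILE{\varphi}{C}}{f}$, and $R=\ET{C}{W}$.
By definition, $W$ is the least fixed point of $X\mapsto b+\iv{\varphi}\cdot\ET{C}{X}$.
In particular $W=b+\iv{\varphi}\cdot R$, so both claims follow from $R=r$.
By Lemma~\ref{lem:split},
\begin{align}\label{eq:step}
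  \ET{C}{b+\iv{\varphi}\cdot g} \eeq a+p\cdot g \qquad\text{for every $g$ unaffected by $C$.}
\end{align}

\emph{Upper bound.}
Since $r$ is unaffected, \eqref{eq:step} and~\eqref{eq:scalar} give
$\ET{C}{b+\iv{\varphi}\cdot r}=r$.
So $b+\iv{\varphi}\cdot r$ is a fixed point and therefore at least $W$.
Monotonicity yields $R\leq r$.

\emph{Lower bound.}
Let $m(\sigma)=\inf\{R(\tau)\mid\tau\sim_C\sigma\}$.
Then $m$ is unaffected and $m\leq R$. By monotonicity and~\eqref{eq:step},
\begin{align*}
  R \eeq \ET{C}{b+\iv{\varphi}\cdot R} ~\geq~ \ET{C}{b+\iv{\varphi}\cdot m} \eeq a+p\cdot m~.
\end{align*}
The right--hand side is constant on each $\sim_C$--class, so taking the infimum over the class
gives $m\geq a+p\cdot m$.
By~\eqref{eq:scalar}, $r\leq m\leq R$.
\qed
\end{proof}

\noindent
The two proof rules of~\cite{bkkm} are the cases $k=0$ and $k=1$.

\begin{definition}[$\boldsymbol{f}$--i.i.d.\ Loops~\cite{bkkm}]
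For $f\in\E$, a \pgcl{} loop $\WHILE{\varphi}{C}$ is \emph{$f$--i.i.d.} if
$\WP{C}{\iv{\varphi}}$ and $\WP{C}{\iv{\neg\varphi}\cdot f}$ are unaffected by $C$.
\end{definition}

\begin{theorem}[Expected Outcomes, {\cite[Theorem~3]{bkkm}}]\label{thm:wp}
Every $f$--i.i.d.\ loop satisfies
\begin{align*}
  \WP{\WHILE{\varphi}{C}}{f} \eeq
  \iv{\varphi}\cdot\frac{\WP{C}{\iv{\neg\varphi}\cdot f}}{1-\WP{C}{\iv{\varphi}}}
  +\iv{\neg\varphi}\cdot f~.
\end{align*}
\end{theorem}

\begin{proof}
This is Lemma~\ref{lem:main} with $k=0$.
\qed
\end{proof}

\begin{theorem}[Expected Runtimes, {\cite[Theorem~4]{bkkm}}]\label{thm:ert}
For $C\in\pgcl$, a guard $\varphi$, and $f\in\E$, assume that
\begin{enumerate}
  \item $\WHILE{\varphi}{C}$ is $f$--i.i.d.,
  \item $\WP{C}{1}=1$, and
  \item $\ERT{C}{0}$ is unaffected by $C$.
\end{enumerate}
Then
\begin{align*}
  \ERT{\WHILE{\varphi}{C}}{f} \eeq
  1+\frac{\iv{\varphi}\cdot\left(1+\ERT{C}{\iv{\neg\varphi}\cdot f}\right)}
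         {1-\WP{C}{\iv{\varphi}}}
  +\iv{\neg\varphi}\cdot f~.
\end{align*}
\end{theorem}

\begin{proof}
Take $k=1$ in Lemma~\ref{lem:main}.
Premise~2 and two applications of Lemma~\ref{lem:split} with $g=1$ give
\begin{align*}
  a \eeq \ERT{C}{\iv{\neg\varphi}\cdot f+1}
    &\eeq \ERT{C}{\iv{\neg\varphi}\cdot f}+1\\
    &\eeq \ERT{C}{0}+\WP{C}{\iv{\neg\varphi}\cdot f}+1~.
\end{align*}
By the second line and premises 1 and~3, $a$ is unaffected by $C$, and by premise~1 so is $p$.
Thus the lemma applies.
With the first line for $a$, it states the claimed formula, since
$\iv{\varphi}\cdot r=(\iv{\varphi}\cdot a)/(1-p)$ under our conventions.
\qed
\end{proof}

\begin{remark}
Premise~2 served only to move the constant $1$ out of $\mathsf{ert}$.
The identity $\ERT{C}{1+h}=1+\ERT{C}{h}$ holds for all programs without a \texttt{halt}
statement~\cite[Theorem~1]{kkmo}.
This covers \pgcl, as $\DIVERGE$ has the same transformer as $\WHILE{\mathsf{true}}{\SKIP}$.
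Given that result, premise~2 can be omitted.
\hfill$\triangle$
\end{remark}

\section{Sampling from Bayesian Networks}\label{sec:bn}

The proof of the main theorem is complete.
We now derive the two theorems of~\cite{bkkm} that apply it to Bayesian networks.

\subsection{Loops of the Bayesian Network Language}

A \emph{block} for a variable $x$ is either $\ASSIGN{x}{\mu}$ or
$\ITE{\varphi}{\ASSIGN{x}{\mu}}{B}$, where $B$ is again a block for $x$ and the distribution
$\mu$ is the same in all states.
A \emph{\bnl{} loop} has the form $\REPEAT{\Seq}{\psi}$.
Here $\psi$ is any guard, and $\Seq=B_1;\ldots;B_n$ is a sequence of blocks in which every
variable in a guard of $B_j$ is assigned by one of $B_1,\ldots,B_{j-1}$ or is not assigned in
$\Seq$ at all.\footnote{The first alternative is the initialization condition as it is spelled
out in~\cite[Appendix~A.6]{bkkm}. The second one additionally admits read--only parameters.}

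\begin{theorem}[\bnl{} Loops; for $k=1$ see {\cite[Theorem~5]{bkkm}}]\label{thm:bnl}
For every \bnl{} loop, $k\in\{0,1\}$, and $f\in\E$,
\begin{align*}
  \ET{\REPEAT{\Seq}{\psi}}{f} \eeq \frac{k+\ET{\Seq}{\iv{\psi}\cdot f}}{\WP{\Seq}{\iv{\psi}}}~.
\end{align*}
\end{theorem}

\begin{proof}
Let $x\in\Mod(\Seq)$, and let $B_j$ be the first block for $x$.
This block overwrites $x$ in every branch and never reads it, so no expectation of the form
$\ET{B_j}{h}$ depends on $x$.
The earlier blocks do not mention $x$ and thus preserve this property.
Hence $\ET{\Seq}{h}$ is unaffected by $\Seq$ for all $h$ and both values of $k$, and
Lemma~\ref{lem:main} applies with $C=\Seq$ and $\varphi=\neg\psi$.
Its second identity evaluates the loop to $a/(1-p)$.

Since $\Seq$ consists of assignments and conditionals, Table~\ref{tab:et} gives
$\WP{\Seq}{1}=1$.
By Lemma~\ref{lem:split}, $a=k+\ET{\Seq}{\iv{\psi}\cdot f}$ and $1-p=\WP{\Seq}{\iv{\psi}}$.
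\qed
\end{proof}

\subsection{From Networks to Programs}

Consider a Bayesian network with nodes $1,\ldots,n$ and a finite set $\Vals\subseteq\Rats$ of
values.
Each node $v$ has a tuple $\dep(v)$ of parents and, for each tuple $u$ of parent values, a
distribution $\cpt[v](u)$ on $\Vals$.
The joint probability of $y\in\Vals^n$ is
\begin{align*}
  \Prob(y) \eeq \prod_{v=1}^{n}\cpt[v](y_{\dep(v)})(y_v)~.
\end{align*}
The translation in~\cite[Section~5.3]{bkkm} emits one block $B_v$ for a variable $x_v$ per
node, parents first. We number the nodes in this order.
Whenever the variables of the parents of $v$ hold a tuple $u$ over $\Vals$, the guards of $B_v$
select an assignment that draws $x_v$ from $\cpt[v](u)$. These guards read no other variables.
The sequence $\Seq=B_1;\ldots;B_n$ is repeated until the observations hold, which yields a
\bnl{} loop.

\begin{theorem}[Soundness, {\cite[Theorem~6]{bkkm}}]\label{thm:sound}
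For such a network, let $O$ be the set of observed nodes, and let $z\in\Vals^n$ carry the
observed values on $O$.
Put $\psi=\bigwedge_{v\in O}(x_v=z_v)$ and $\chi=\bigwedge_{v\notin O}(x_v=z_v)$. Then
\begin{align*}
  \WP{\REPEAT{\Seq}{\psi}}{\iv{\chi}} \eeq
  \frac{\Prob(z)}{\sum_{y\in\Vals^n,\ y_O=z_O}\Prob(y)}~.
\end{align*}
\end{theorem}

\begin{proof}
For $y\in\Vals^j$, let $\sigma_y$ be $\sigma$ with $x_1,\ldots,x_j$ set to $y$.
For all $h\in\E$,
\begin{align*}
  \WP{B_1;\ldots;B_j}{h}(\sigma) \eeq
  \sum_{y\in\Vals^j} h(\sigma_y)\cdot\prod_{v=1}^{j}\cpt[v](y_{\dep(v)})(y_v)~.
\end{align*}
For $j=1$ this is the assignment rule.
To pass from $j$ to $j+1$, replace $h$ by $\WP{B_{j+1}}{h}$ and use that, in state $\sigma_y$,
the block $B_{j+1}$ draws from $\cpt[j+1](y_{\dep(j+1)})$.
For $j=n$, the choices $h=\iv{\psi}\cdot\iv{\chi}$ and $h=\iv{\psi}$ produce the numerator and
the denominator of the claim.
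Now apply Theorem~\ref{thm:bnl} with $k=0$.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the premises of the rule of Batz et al., one loop iteration acts on unaffected
expectations as the map $g\mapsto a+p\cdot g$.
Inserting $a/(1-p)$ for $g$ bounds the remaining runtime from above.
Inserting the infimum of the remaining runtime over the modified variables bounds it from
below.
The bounds coincide, and the same two substitutions settle expected outcomes of
$f$--i.i.d.\ loops and the loops that arise from Bayesian networks.

\end{document}
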